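\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Price of Splitting in Non-Linear\\ Function Computation Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master node broadcasts to $K$ users, each of which has side information and demands a function of the data. In linear problems, codes for subsets of users can be combined fractionally by splitting the data. We determine how far this principle extends to non-linear demands. Suppose that every $r$ users can be served at rate $\rho$, and write $K=kr+s$ with $0\le s<r$. Then all users can be served at rate $\big(k+\frac{rs}{rs+r-s}\big)\rho$. Over all finite alphabets and data distributions, this constant is the best possible, whereas the linear constant is $K/r$. For three users and pairs, the constant is $5/3$ instead of $3/2$, and it remains sharp for independent uniform datasets over large fields. For arbitrary fractional covers, the worst-case loss is a factor $\ln K-O(\ln\ln K)$, attained with Boolean demands on dependent datasets. The lower bounds follow from a new converse for a family of table look-up problems, valid for all codes and block lengths.
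\end{abstract}

\section{Introduction}
Networks that support distributed computing often deliver functions of the data to users that already hold a part of it. Computation broadcast~\cite{SJ,DKM} models this task with a single message heard by all users. Good codes are hard to find when there are many users. It is therefore natural to design codes for a few users at a time and to combine them. This paper determines what that approach can guarantee.

\subsection{Motivation and Contributions}
Deylam Salehi, Kizhakke Purakkal and Malak~\cite{DKM} give an achievable rate $R_{ach}$ for general demands, based on the union of the users' characteristic graphs. Since this graph is large, they also propose to find a \emph{compatible function} for each pair of users and to combine these functions by splitting the datasets. In their linear example, taken from~\cite{YJ}, each pair of three users is served at rate $1$, and splitting serves all three at rate $3/2$. They treat non-linear demands with the full graph only. This leaves open whether splitting extends to such demands, and at what cost.

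We extend the scheme, and show that in the worst case no code improves on the extension. Let $R^*$ be the optimal rate.
\begin{itemize}
\item Suppose that every $r$ of $K=kr+s$ users, $0\le s<r$, can be served at rate $\rho$. Then $R^*\le\gamma(K,r)\rho$, where
\begin{equation}\label{eq:gamma}
\gamma(K,r)=k+\frac{rs}{rs+r-s}\ .
\end{equation}
The constant is sharp for every $K$ and $r$, by examples with dependent datasets and growing alphabets (Theorem~\ref{th:gamma}). The value $\gamma(3,2)=5/3$ is sharp even for three i.i.d.\ uniform datasets over a growing field, with user $i$ holding $X_i$ (Proposition~\ref{pr:iid}). This is the setting of~\cite[Section~III]{DKM}.

\item Let $R_{sp}$ be the cost of the best fractional cover of the users, each subset being priced at its optimal rate. Linear problems satisfy $R^*=R_{sp}$. In general $R^*\le(1+\ln K)R_{sp}$, and Boolean demands on dependent datasets can force $R^*\ge(\ln K-O(\ln\ln K))R_{sp}$ (Theorem~\ref{th:log}). On the extremal families of Theorems~\ref{th:gamma} and~\ref{th:log}, the rate $R_{ach}$ of~\cite{DKM} is asymptotically optimal.

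\item We characterize how the optimal rate can depend on which of several groups of users are served, when group sizes and distributions are unrestricted. Up to scaling and limits, exactly the monotone subadditive set functions occur. Linear problems give exactly the monotone fractionally subadditive ones (Theorem~\ref{th:all}).
\end{itemize}
All the non-linear lower bounds come from one converse (Theorem~\ref{th:con}). They are out of reach of the genie-aided bound of~\cite{DKM}, which never exceeds $R_{sp}$.

\subsection{State of the Art}
\textbf{Computation broadcast:} The linear problem was solved for two users by Sun and Jafar~\cite{SJ}, and for three by Yao and Jafar~\cite{YJ}. For two users with non-linear demands, Ravi and Dey~\cite{RD} solved the case of compatible functions with complementary side information, and~\cite{SJ} showed that entropies do not determine the rate. An extended version~\cite{MKD} of~\cite{DKM} adds multi-letter converses and settles several binary cases. We know of no earlier proof that fractional covering of the users can be unachievable.

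\textbf{Fractional covering:} Fractional clique and hyperclique covers are achievable in index coding~\cite{BKL}. Proposition~\ref{pr:lin} below is a routine extension of this coding idea, included for comparison. The logarithmic integrality gap of set cover is classical~\cite{Chv}, and Feige~\cite{Fei} studies subadditive and fractionally subadditive set functions. Our contribution is to show that this gap persists under coding over arbitrarily long blocks.

\textbf{Guessing and dense sources:} Our converse bounds the probability that all users guess their demands without any message. Repeated games in which separated players guess a common value are studied in~\cite{EHOST}. One step of our proof fixes a set of coordinates so that the others have high min-entropy on every subset. This idea comes from communication complexity~\cite{GLMWZ}, where it is also applied to table look-ups~\cite{GPW}.

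\section{System Model}
We use the model of~\cite{DKM}. The master observes $n$ i.i.d.\ realizations, called \emph{slots}, of datasets $X=(X_1,\dots,X_N)$ with an arbitrary joint distribution over a finite field. User $i\in[K]$ holds a subset $\cS_i$ of the datasets and demands $f_i=f_i(X)$ in every slot. Rates are in bits per slot, and $\log$ has base $2$.

For $T\subseteq[K]$, let $R^*(T)$ be the infimum of the rates of codes that let all users $i\in T$ recover $f_i^n$ from the message $M$ and $\cS_i^n$, with error probability tending to zero. Write $R^*=R^*([K])$. Equivalently, $R^*(T)$ is the infimum of $H(M)/n$ over all $n$ and all functions $M$ of $X^n$ such that
\begin{equation}\label{eq:rec}
H(f_i^n\mid M,\cS_i^n)=0\ ,\qquad i\in T\ .
\end{equation}
Indeed, the master can foresee an error and send the data uncoded instead, and conversely it can compress i.i.d.\ copies of $M$; cf.~\cite[Theorem~1]{SJ}. The function $R^*(\cdot)$ is monotone, and it is subadditive because messages can be concatenated. By the Slepian--Wolf theorem~\cite{SW}, $R^*(\{i\})=H(f_i\mid\cS_i)$.

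The \emph{broadcast graph} joins two possible values of $X$ if some user has the same side information and different demands at them. The achievability part of~\cite[Theorem~1]{DKM} states that
\[
R^*\le R_{ach}\triangleq\min_W\max_{i\in[K]}I(X;W\mid\cS_i)\ ,
\]
where $W$ is a random maximal independent set containing $X$. A zero-error code for one slot with $2^b$ messages is a coloring of this graph, so it shows that $R_{ach}\le b$.

\begin{defi}[\textbf{Splitting rate}]
A fractional cover of $T$ assigns weights $x_U\ge0$ to the sets $U\subseteq T$ so that $\sum_{U\ni i}x_U\ge1$ for all $i\in T$. A set function $\varphi$ is fractionally subadditive if $\varphi(T)\le\sum_Ux_U\varphi(U)$ for every $T$ and every such cover. The splitting rate $R_{sp}$ is the minimum of $\sum_Ux_UR^*(U)$ over the fractional covers of $[K]$.
\end{defi}

The trivial cover gives $R_{sp}\le R^*$. The genie-aided bound~\cite[Proposition~2]{DKM} is $\sum_ib_i$, where $b_i=H(f_i\mid\cS_1,\dots,\cS_i,f_1,\dots,f_{i-1})$. Applying it to $U$ alone and adding conditioning gives $\sum_{i\in U}b_i\le R^*(U)$. Hence $\sum_ib_i\le R_{sp}$ for every ordering of the users.

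A problem is \emph{linear} if $X$ is uniform on a subspace of $\F_q^N$ and the demands are linear maps, possibly vector-valued. This includes linear side information, which can be listed among the datasets.

\begin{prop}\label{pr:lin}
In a linear problem, $R^*(\cdot)$ is fractionally subadditive. In particular, $R^*=R_{sp}$.
\end{prop}
\begin{proof}
A cheapest fractional cover can be taken to be rational. So consider a list $U_1,\dots,U_J$ that contains each user of $T$ at least $c$ times. Identify $\F_q^n$ with $\F_{q^n}$. A block $X^n$ is then uniform on a subspace of $\F_{q^n}^N$, and $\cS_i^n$ and $f_i^n$ are $\F_{q^n}$-linear functions of it. Take $c$ independent blocks as the coefficients of a polynomial $P$ of degree less than $c$, and choose distinct $\alpha_1,\dots,\alpha_J\in\F_{q^n}$.

Each $P(\alpha_j)$ is distributed as one block, and every user can compute its side information for that block. Encode $P(\alpha_j)$ with a code for $U_j$. Each user obtains $c$ evaluations of the polynomial formed by its demands, and interpolates. The rate approaches $\frac1c\sum_jR^*(U_j)$.
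\end{proof}

Our extremal non-linear problems have the following form.

\begin{defi}[\textbf{Table problem}]\label{def:table}
Let $\cE$ be a finite list of subsets of $[K]$, called teams, with user $i$ in $d_i\ge1$ teams. Fix integers $\ell_e\ge0$ for $e\in\cE$ and $h\ge1$, and let $q=2^h$. Draw independently a uniform $\ell_e$-bit address $A_e$ for each team and a uniform symbol $f_i\in\F_q$ for each user. For every $e\ni i$, user $i$ holds a table $\tau_{i,e}:\{0,1\}^{\ell_e}\to\F_q$ with
\[
\tau_{i,e}(A_e)=f_i\ .
\]
All other table entries are fresh independent uniform symbols. The datasets are the table entries and the address bits, and user $i$ demands $f_i$.
\end{defi}

Broadcasting $A_e$ serves the whole team $e$, so $R^*(e)\le\ell_e$. The master knows all the tables and may use them in any way.

\section{$3$-User Splitting: Examples}\label{sec:ex}
The next two examples show where the linear and non-linear cases differ.

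\begin{ex}[\textbf{Linear demands}~\cite{YJ,DKM}]\label{ex:lin}
\normalfont
Let $X_1,X_2,X_3$ be i.i.d.\ uniform on $\F_3$, with $\cS_i=X_i$ and demands $X_2+X_3$, $X_1+X_3$ and $X_1+2X_2$. The compatible functions of~\cite[Example~2]{DKM} are
\[
Z_{12}=X_1+X_2+X_3\ ,\quad Z_{13}=X_1+2X_2+2X_3\ ,\quad Z_{23}=X_1+2X_2+X_3\ .
\]
Each serves one pair, so splitting uses $3/2$ ternary symbols per slot. This is optimal~\cite{YJ}. To see why, recall that for independent variables $(Z_v)$ in any fixed order,
\begin{equation}\label{eq:shearer}
I(M;(Z_v)_{v\in V'})\le\sum_{v\in V'}I(M;Z_v\mid Z_{<v})\quad\text{for every index set }V'.
\end{equation}
The three compatible functions are independent, and $(X_i,f_i)$ is equivalent to the two whose index contains $i$. By~\eqref{eq:rec}, $M$ carries at least $n\log3$ bits about each such pair of sequences. Summing~\eqref{eq:shearer} over the users gives $3n\log3\le2H(M)$. In particular, the value $1.42$ also reported in~\cite[Example~2]{DKM} is not achievable.
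\end{ex}

\begin{ex}[\textbf{Table look-up demands}]\label{ex:table}
\normalfont
Take the table problem whose teams are the three pairs, with $\ell_e=3L$ and $h=2L$. Each pair is served at rate $3L$, so $R_{sp}\le4.5L$.

One code sends $A_{12}$ and $f_3$, at rate $5L$. A second code follows the pattern of the splitting scheme of~\cite{DKM}. It sends $A_{12}$ in odd slots and $A_{23}$ in even slots, and then a hash of the whole sequence $A_{13}^n$. Users $1$ and $3$ each know their demand in half of the slots, and there it reveals about $2L$ bits of $A_{13}$. The hash therefore needs a rate of about $2L$, and the total is again about $5L$.

Theorem~\ref{th:gamma} proves that $R^*=5L-O(\log L)$. Thus no code approaches $4.5L$ for large $L$.
\end{ex}

\section{$K$-User Splitting: Achievability and Converse Bounds}
We first prove the converse and then derive the results announced in the introduction.

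Let $\omega_n$ be the maximum, over all functions $\phi_1,\dots,\phi_K$, of the probability that $\phi_i(\cS_i^n)=f_i^n$ for every $i$. Fixing the message of a code turns its decoders into such functions. A code with $2^{nR}$ messages therefore succeeds with probability at most $2^{nR}\omega_n$. Consequently,
\begin{equation}\label{eq:guess}
\omega_n\le2^{-nB}\ \text{ for all }n\quad\Longrightarrow\quad R^*\ge B\ .
\end{equation}
For $C\subseteq\cE$, write $\cup C$ for the set of users in the teams of $C$.

\begin{theo}\label{th:con}
Consider a table problem. Fix an integer $m\ge1$, a real $\beta>0$, and weights $y_i\ge0$ with $\sum_{i\in e}y_i\le1$ for every team $e$. Put
\[
h'=h\Big(1-\frac1m\Big),\quad \eta=\log\Big(1+\frac{(m-1)q}{\beta}\Big),\quad D=\sum_id_i,\quad D_y=\sum_{i:\,y_i>0}d_i\ ,
\]
\begin{equation}\label{eq:B}
B=\min_{C\subseteq\cE}\Big\{\sum_{e\in C}(\ell_e-\log\beta)+h'\sum_{i\in\cup C}y_i+h'\big(K-|{\cup C}|\big)\Big\}-D\eta-D_y\ .
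\end{equation}
Then $\omega_n\le2^{-nB}$ for every $n$, and hence $R^*\ge B$.
\end{theo}

The minimum is over integral collections of teams, which is what lets the bound exceed $R_{sp}$.

To prepare the proof, fix $n$ and optimal guessing functions $\phi_i$. The addresses in a block form a uniform vector $a=(a_v)_{v\in V}$ in a product set $\Omega$, indexed by the \emph{positions} $V=\cE\times[n]$. Let $V_i=\{(e,t):i\in e\}$. For $Y\subseteq V$, let $u_i(Y)$ be the number of slots that contain no position of $Y\cap V_i$. Let $\pi_i(a)$ be the probability that user $i$ guesses $f_i^n$ correctly, given $a$. The pairs $(\cS_i^n,f_i^n)$ are independent across users given $a$, so
\begin{equation}\label{eq:prod}
\omega_n=\frac1{|\Omega|}\sum_{a\in\Omega}\prod_i\pi_i(a)\ .
\end{equation}
The following lemma says that a user cannot guess well on a widely spread set of addresses.

\begin{lem}\label{lem}
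Let $\mu$ be a distribution on $\Omega$ under which $a_Y$ is constant. Suppose that $\mu(a_Z=z)\le\Lambda\beta^{-|Z|}$ for all $Z\subseteq V_i\setminus Y$, including $Z=\emptyset$, and all $z$. Then
\[
\E_\mu\,\pi_i(a)\le\Lambda\,2^{-h'u_i(Y)+nd_i\eta}\ .
\]
\end{lem}
\begin{proof}
Write $u=u_i(Y)$ and $b=|V_i\setminus Y|$. For $v\in V_i$, let $\tau_v$ be the user's table at $v$ and $t(v)$ the slot of $v$. Let $\E_0$ denote expectation when all table entries are i.i.d.\ uniform. Given $a$ and $f_i^n=g$, the true law of the tables has density $q^{nd_i}\prod_{v\in V_i}\one[\tau_v(a_v)=g_{t(v)}]$ with respect to the uniform law. Define
\begin{align*}
\mathcal G&=\{g\in\F_q^n:\tau_v(a_v)=g_{t(v)}\text{ for all }v\in Y\cap V_i\}\ ,\\
\Phi(g)&=\E_{a\sim\mu}\prod_{v\in V_i\setminus Y}\one[\tau_v(a_v)=g_{t(v)}]\ .
\end{align*}
Since $f_i^n$ is uniform and independent of $a$,
\begin{equation}\label{eq:density}
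\E_\mu\pi_i=q^{n(d_i-1)}\,\E_0\big[\one[\phi_i\in\mathcal G]\,\Phi(\phi_i)\big]
\le q^{n(d_i-1)}\,\E_0\Big[\Big(\sum_{g\in\mathcal G}\Phi(g)^m\Big)^{1/m}\Big].
\end{equation}
The set $\mathcal G$ is nonempty with probability $q^{n-u-|Y\cap V_i|}$, and it then has $q^u$ elements. It is independent of $\Phi$, since the two depend on different tables.

Fix $g$ and draw $a^1,\dots,a^m$ independently from $\mu$. Let $c_j$ count the positions $v\in V_i\setminus Y$ at which $a^j_v\in\{a^1_v,\dots,a^{j-1}_v\}$. Sample $j$ reads $b-c_j$ new table entries, so
\[
\E_0\Phi(g)^m=q^{-bm}\,\E\prod_{j=1}^mq^{c_j}\ .
\]
Given the earlier samples, $a^j$ repeats an earlier value at every position of $Z$ with probability at most $(j-1)^{|Z|}\Lambda\beta^{-|Z|}$, where $0^0=1$. Hence
\[
\E\big[q^{c_j}\mid a^1,\dots,a^{j-1}\big]\le\Lambda\sum_{Z\subseteq V_i\setminus Y}\Big(\frac{(j-1)q}{\beta}\Big)^{|Z|}\le\Lambda2^{b\eta}\ .
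\]
Thus $\E_0\Phi(g)^m\le(q^{-b}\Lambda2^{b\eta})^m$. Applying Jensen's inequality in~\eqref{eq:density}, conditionally on $\mathcal G$, gives
\[
\E_\mu\pi_i\le q^{n(d_i-1)}\,q^{n-u-|Y\cap V_i|}\,q^{u/m}\,q^{-b}\Lambda2^{b\eta}\ .
\]
The claim follows from $b+|Y\cap V_i|=nd_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:con}]
Implied constants may depend on everything except $n$.

\emph{a) Fixing the success probabilities.}
Every nonzero $\pi_i(a)$ is at least $2^{-O(n)}$. Sort the terms of~\eqref{eq:prod} by the dyadic intervals containing their factors. This gives integers $\theta_i\ge0$ and a nonempty set $\cA_0\subseteq\Omega$ such that $2^{-\theta_i-1}<\pi_i\le2^{-\theta_i}$ on $\cA_0$ for every $i$, and
\begin{equation}\label{eq:level}
-\log\omega_n\ge\sum_i\theta_i+\log\frac{|\Omega|}{|\cA_0|}-O(\log n)\ .
\end{equation}

\emph{b) A short list for each user.}
Let $\mu_0$ be uniform on $\cA_0$. For each $i$ with $y_i>0$, put $\Lambda_i=2^{nh'-nd_i\eta-\theta_i-1}$. Call $a'\in\cA_0$ \emph{$i$-heavy} if some $Z\subseteq V_i$ satisfies
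\[
\mu_0(a_Z=a'_Z)\ge\frac{\Lambda_i\beta^{-|Z|}}{2K}\ .
\]
Suppose that the points that are not $i$-heavy had $\mu_0$-mass at least $1/(2K)$. Their uniform distribution would satisfy Lemma~\ref{lem} with $Y=\emptyset$ and $\Lambda=\Lambda_i$. The average of $\pi_i$ over them would then be at most $2^{-\theta_i-1}$, a contradiction.

So at least half of $\cA_0$ is $i$-heavy for all these $i$. There are $2^{nD_y}$ possible tuples of witnesses $Z$. Hence some $\cA\subseteq\cA_0$ with
\begin{equation}\label{eq:A}
|\cA|\ge2^{-nD_y-1}|\cA_0|
\end{equation}
has a common witness $Z_i\subseteq V_i$ for each such user. On $\cA$, the vector $a_{Z_i}$ takes at most $2K\beta^{|Z_i|}/\Lambda_i$ values.

Let $\mu$ be uniform on $\cA$, and set $\Psi(Z)=H_\mu(a_Z)-|Z|\log\beta$. Then
\begin{equation}\label{eq:list}
\Psi(Z_i)\le\theta_i-nh'+nd_i\eta+O(1)\qquad\text{if }y_i>0\ .
\end{equation}
Put $Z_i=\emptyset$ if $y_i=0$.

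\emph{c) Merging the lists.}
The function $\Psi$ is submodular and $\Psi(\emptyset)=0$. We use the standard greedy argument for such functions~\cite{Lov}. Let $w_v=\sum_{i:\,v\in Z_i}y_i$. The condition on the weights gives $w_v\le1$. Order $V$ by non-increasing $w_v$, and let $\delta_v$ be the increment of $\Psi$ when $v$ is added to its predecessors. Submodularity gives $\Psi(Z_i)\ge\sum_{v\in Z_i}\delta_v$. Therefore
\begin{equation}\label{eq:merge}
\sum_iy_i\Psi(Z_i)\ge\sum_vw_v\delta_v=\int_0^1\Psi(\{v:w_v>x\})\,dx\ge\min_{Z\subseteq V}\Psi(Z)\ .
\end{equation}

\emph{d) One set of addresses for all users.}
Choose $Y\subseteq V$ and a value $z^*$ that maximize $\beta^{|Y|}\mu(a_Y=z^*)$, and call the maximum $\Lambda^*$. A random variable of entropy $H$ has a value of probability at least $2^{-H}$, so $\log\Lambda^*\ge-\min_Z\Psi(Z)$. By~\eqref{eq:list} and~\eqref{eq:merge},
\begin{equation}\label{eq:Lambda}
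\log\Lambda^*\ge\sum_iy_i(nh'-\theta_i-nd_i\eta)-O(1)\ .
\end{equation}
Let $\cA^*=\{a\in\cA:a_Y=z^*\}$. We have $|\cA|=|\cA^*|\beta^{|Y|}/\Lambda^*$, and the coordinates in $Y$ are fixed on $\cA^*$. Thus
\begin{equation}\label{eq:size}
\log\frac{|\Omega|}{|\cA|}\ge\sum_{(e,t)\in Y}(\ell_e-\log\beta)+\log\Lambda^*\ .
\end{equation}
Maximality gives $\mu(a_Z=z\mid a_Y=z^*)\le\beta^{-|Z|}$ for every $Z$ disjoint from $Y$. So Lemma~\ref{lem} applies to the uniform distribution on $\cA^*$ with $\Lambda=1$. Since $\cA^*\subseteq\cA_0$,
\begin{equation}\label{eq:theta}
\theta_i\ge h'u_i(Y)-nd_i\eta-1\qquad\text{for every }i\ .
\end{equation}

\emph{e) Summing over slots.}
Substitute~\eqref{eq:A}, \eqref{eq:size} and~\eqref{eq:Lambda} into~\eqref{eq:level}. The coefficient of $\theta_i$ becomes $1-y_i$, which is nonnegative because user $i$ lies in a team. Using~\eqref{eq:theta}, we obtain
\[
-\log\omega_n\ge\sum_{(e,t)\in Y}(\ell_e-\log\beta)+h'\sum_i\big[y_i(n-u_i(Y))+u_i(Y)\big]-nD\eta-nD_y-O(\log n)\ .
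\]
The contribution of slot $t$ to the two sums is the expression in braces in~\eqref{eq:B}, evaluated at $C=\{e:(e,t)\in Y\}$. Hence $-\log\omega_n\ge nB-O(\log n)$. Finally, $\omega_{jn}\ge\omega_n^j$, since the users can guess $j$ blocks separately. Letting $j\to\infty$ removes the error term.
\end{proof}

We now pair this converse with a coding scheme.

\begin{theo}\label{th:gamma}
Fix $1\le r\le K$, write $K=kr+s$ with $0\le s<r$, and define $\gamma(K,r)$ by~\eqref{eq:gamma}.
\begin{enumerate}
\item[(i)] If $R^*(T)\le\rho$ for all $T$ of size $r$, then $R^*\le\gamma(K,r)\rho$.
\item[(ii)] For arbitrarily large $\rho$, there is a table problem with $R^*(T)\le\rho$ for all $T$ of size $r$ and
\[
\gamma(K,r)\rho-O_K(\log\rho)\le R^*\le R_{ach}\le\gamma(K,r)\rho\ .
\]
\item[(iii)] For linear problems, the best constant in (i) is $K/r$.
\end{enumerate}
\end{theo}
\begin{proof}
\emph{a) Achievability.}
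By subadditivity, any $kr$ users can be served at rate $k\rho$. This settles $s=0$. For $s>0$, order the users by non-decreasing $H(f_i\mid\cS_i)$, and let $h_0=H(f_s\mid\cS_s)$. Serving the first $s$ users individually gives
\begin{equation}\label{eq:ach1}
R^*\le k\rho+sh_0\ .
\end{equation}

For a second scheme, let $T$ consist of the last $r$ users. Since $K\ge r+s$, each has $H(f_i\mid\cS_i)\ge h_0$. Choose a message $M$ that satisfies~\eqref{eq:rec} for $T$, with $H(M)\le n(\rho+\epsilon)$. For $i\in T$,
\begin{equation}\label{eq:discount}
H(M\mid\cS_i^n,f_i^n)=H(M\mid\cS_i^n)-nH(f_i\mid\cS_i)\le n(\rho+\epsilon-h_0)\ .
\end{equation}
Arrange $T$ on a cycle, and let $T_1,\dots,T_r$ be its intervals of length $r-s$. Divide the data into many frames, each made of $r$ blocks of length $n$. On the $j$-th blocks of all frames, serve the $kr$ users in $([K]\setminus T)\cup T_j$. This costs a rate arbitrarily close to $k\rho$. The users outside $T$ are now finished, and each user in $T$ knows its demand in $r-s$ blocks of every frame.

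Consider the $r$ values of $M$ in a frame. By~\eqref{eq:discount}, their entropy given the side information and known demands of any user in $T$ is at most $n[r(\rho+\epsilon)-(r-s)h_0]$. Random binning across frames~\cite{SW} delivers them to all users of $T$ at once, at any rate per frame above this number. These users then recover their remaining demands. Letting $\epsilon\to0$,
\begin{equation}\label{eq:ach2}
R^*\le(k+1)\rho-\frac{r-s}{r}h_0\ .
\end{equation}
Average~\eqref{eq:ach1} and~\eqref{eq:ach2} with weights proportional to $r-s$ and $rs$. The terms in $h_0$ cancel, and (i) follows.

\emph{b) Converse.}
Take all $r$-subsets as teams. For a large integer $L$, let
\[
h=rL\ ,\qquad \ell_e=\rho=(rs+r-s)L\ .
\]
Then $h\le\rho\le rh$. Sending $k$ addresses of disjoint teams and the other $s$ demands is a zero-error code for one slot. So $R_{ach}\le k\rho+sh=\gamma(K,r)\rho$.

Apply Theorem~\ref{th:con} with $m=h$, $\beta=q$ and $y_i=1/r$. Here $h'=h-1$ and $\eta=\log h$. A collection of $j$ teams covers at most $c_j=\min(jr,K)$ users, so
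\[
B\ge\min_{j\ge0}\Big\{j(\rho-h)+h\Big(\frac{c_j}{r}+K-c_j\Big)\Big\}-O_K(\log L)\ .
\]
For $j\le k$, the expression in braces is $j\rho+h(K-jr)$. This is at least $k\rho+sh$, because $\rho\le rh$. For $j>k$, since $\rho\ge h$, it is at least
\[
(k+1)(\rho-h)+\frac{hK}{r}=k\rho+rsL=k\rho+sh\ .
\]
This proves (ii).

\emph{c) Linear problems.}
Proposition~\ref{pr:lin}, with equal weights on the $r$-subsets, gives $R^*\le K\rho/r$. For tightness, take independent uniform bits $f_i$ for the users and $A_e$ for the $r$-subsets. Give user $i$ the bits $f_i+A_e$ for $e\ni i$. Then $R^*(e)\le1$. Every $M$ that satisfies~\eqref{eq:rec} for all users has
\[
n=I(M;f_i^n\mid\cS_i^n)\le I\big(M;f_i^n,(A_e^n)_{e\ni i}\big)\ .
\]
Each independent variable occurs on the right for at most $r$ users. Summing and using~\eqref{eq:shearer} gives $Kn\le rH(M)$.
\end{proof}

For three users, the dependence between the datasets can be removed.

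\begin{prop}\label{pr:iid}
For all large $L$, there is a problem with $N=K=3$, datasets i.i.d.\ uniform over a finite field, and $\cS_i=X_i$, in which every pair of users can be served at rate $3L+O(1)$, but $R^*\ge5L-O(\log L)$.
\end{prop}
\begin{proof}
Start from Example~\ref{ex:table}, with $q=2^{2L}$ and tables of length $Q=2^{3L}$. The proof of Theorem~\ref{th:gamma} gives $\omega_n\le2^{-nB}$ with $5L-O(\log L)\le B\le5L$.

\emph{a) Making the tables uniform.}
Draw the six tables $\tau$ from the uniform law $P_0$. Call an address triple \emph{consistent} if, for each user, the two entries it selects are equal. The expected number of consistent triples is $Q^3q^{-3}=Q$. Two triples that differ in at least two addresses are consistent independently. Two that differ in exactly one are both consistent with probability $q^{-5}$. The variance is thus at most $Q+3Q^4q^{-5}\le4Q$. Call $\tau$ \emph{good} if it has at least $Q/2$ consistent triples, and \emph{bad} otherwise. By Chebyshev's inequality, it is bad with probability at most $16/Q$.

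Let $\F$ be the field of order $Q^3$. We define the demands as functions of $\tau$ and a selector $\sigma\in\F$. If $\tau$ is good, map $\F$ as evenly as possible onto the consistent triples, and let the demands be the entries selected by the image of $\sigma$. If $\tau$ is bad, let them be three disjoint $2L$-bit pieces of $\sigma$. To serve a pair, send a flag and then either the pair's selected address or its two demands. Whatever the law of $\sigma$, this message has entropy at most $1+3L+64L/Q=3L+O(1)$.

Suppose first that $\sigma$ is uniform, independent of $\tau$, and hidden from the users. Let $\omega'_n$ be the resulting guessing probability. A good $\tau$ and a given consistent triple occur together with probability at most $4P_0(\tau)/Q$. In the table problem, they have probability exactly $P_0(\tau)/Q$. In a bad slot, the demands are uniform on $q^3\ge2^B$ values, independently of the tables and of the other slots. Summing over the set of bad slots, and conditioning on the tables in them, gives
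\begin{equation}\label{eq:omega1}
\omega'_n\le\sum_{j=0}^n\binom nj q^{-3j}\,4^{n-j}\,\omega_{n-j}\le5^n2^{-nB}\ ,\qquad\omega_0=1\ .
\end{equation}

\emph{b) Hiding the selector in the datasets.}
Let $X_i$ consist of the two tables of user $i$ and an independent uniform vector $P_i\in\F^{28L}$. These are independent uniform bit strings of equal length, so they are i.i.d.\ uniform elements of a field of characteristic $2$. Set $\sigma=\langle P_1,P_2\rangle$.

Fix guessing functions. For $z\in\F^n$, let $\alpha_{i,z}$ indicate that user $i$ outputs the demands determined by $(\tau^n,z)$. Given $\tau^n$, it depends only on $P_i^n$. With $\chi$ a nontrivial additive character of $\F$, the success probability equals
\[
\sum_{\xi\in\F^n}|\F|^{-n}\sum_{z\in\F^n}\E\Big[\alpha_{1,z}\alpha_{2,z}\alpha_{3,z}\;\chi\Big(\sum_t\xi_t\big(\langle P_{1,t},P_{2,t}\rangle-z_t\big)\Big)\Big].
\]
At most $2^n|\F|^{n/(9L)}=4^n$ vectors $\xi$ have at most $n/(9L)$ nonzero entries. Each contributes at most $\omega'_n$ in absolute value, as we see by dropping $\chi$ and treating the $P_i^n$ as private randomness.

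Now let $\xi$ have $w>n/(9L)$ nonzero entries. Fix everything except $P_1$ and $P_2$ in these $w$ slots. The character then forms a Hadamard matrix of order $|\F|^{28Lw}$, whose operator norm is the square root of its order. Each expectation is therefore at most $|\F|^{-14Lw}\le2^{-14Ln}$ in absolute value; this is Lindsey's lemma~\cite{CG}. These $\xi$ contribute at most $|\F|^n2^{-14Ln}=2^{-5Ln}$ in total.

By~\eqref{eq:omega1}, the success probability is at most $20^n2^{-nB}+2^{-5Ln}\le21^n2^{-nB}$. Then~\eqref{eq:guess} gives $R^*\ge B-\log21$.
\end{proof}

We next turn to arbitrary covers, where Boolean demands suffice. For $h=1$, Theorem~\ref{th:con} with $m=2$, $\beta=2D$ and $y=0$ gives
\begin{equation}\label{eq:bool}
R^*\ge\min_{C\subseteq\cE}\Big\{\sum_{e\in C}\big(\ell_e-\log(2D)\big)+\frac{K-|{\cup C}|}{2}\Big\}-2\ ,
\end{equation}
because $D\log(1+1/D)<2$.

\begin{theo}\label{th:log}
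Every $K$-user problem satisfies $R^*\le(1+\ln K)R_{sp}$. For every large $K$, there is a table problem with binary datasets and Boolean demands for which
\[
R^*\ge\big(\ln K-O(\ln\ln K)\big)R_{sp}>0\qquad\text{and}\qquad R_{ach}=(1+o(1))R^*\ .
\]
\end{theo}
\begin{proof}
A family of subsets covering $[K]$, with nonnegative costs, has an integral cover whose cost is at most $1+\ln K$ times the fractional optimum~\cite{Chv}. Together with subadditivity, this proves the first claim.

For the second, we use a standard random set system. Let $\lambda=\ln K$ and form $J=\lceil\lambda^5\rceil$ teams. Each user joins each team independently with probability $1/\lambda$. Put $j_0=(\lambda-1)(\lambda-7\ln\lambda)$. We require that
\begin{enumerate}
\item every user lies in at least $(1-1/\lambda)J/\lambda$ teams;
\item every collection of at most $j_0$ teams misses at least $\lambda^7/2$ users.
\end{enumerate}
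Since $(1-1/\lambda)^{\lambda-1}\ge e^{-1}$, a fixed collection of at most $j_0$ teams misses at least $\lambda^7$ users in expectation. By the Chernoff and union bounds, the requirements fail with probability at most $Ke^{-\lambda^2/2}+2^Je^{-\lambda^7/8}<1$. Fix teams that meet both, and take $h=1$ and $\ell_e=\ell=\lceil\lambda^2\rceil$.

By the first requirement, the teams have a fractional cover of total weight $\lambda^2/(\lambda-1)$. Hence $R_{sp}\le\ell\lambda^2/(\lambda-1)$. By~\cite{Chv}, they also have an integral cover of size $\lambda^2(1+O(1/\lambda))$. Sending its addresses shows that $R_{ach}\le\ell\lambda^2(1+O(1/\lambda))$.

Finally, $\log(2D)\le\log(2KJ)=O(\lambda)$. The second requirement and~\eqref{eq:bool} give
\[
R^*\ge\min\Big\{j_0\big(\ell-O(\lambda)\big),\ \frac{\lambda^7}{4}\Big\}-2=\ell\lambda^2\Big(1-O\Big(\frac{\ln\lambda}{\lambda}\Big)\Big).
\]
Comparing the three estimates proves the theorem.
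\end{proof}

The last result identifies all the rules that the rates of groups of users obey. Given disjoint sets of users $G_1,\dots,G_\kappa$, their \emph{rate profile} is the function $T\mapsto R^*\big(\bigcup_{j\in T}G_j\big)$ on subsets of $[\kappa]$.

\begin{theo}\label{th:all}
Fix $\kappa$, and let $\varphi$ be a real function on the subsets of $[\kappa]$ with $\varphi(\emptyset)=0$. Allow groups of any size and arbitrary data distributions.
\begin{enumerate}
\item[(i)] $\varphi$ is a limit of positive multiples of rate profiles if and only if it is monotone and subadditive. Binary datasets and Boolean demands suffice.
\item[(ii)] $\varphi$ is such a limit for linear problems if and only if it is monotone and fractionally subadditive.
\end{enumerate}
\end{theo}
\begin{proof}
The conditions are preserved by scaling and limits. They are necessary by the basic properties of $R^*(\cdot)$ and Proposition~\ref{pr:lin}.

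\emph{a) Subadditive functions.}
Give each group $2\lceil L\varphi([\kappa])\rceil+2$ users. For each nonempty $U\subseteq[\kappa]$, form the team $\bigcup_{j\in U}G_j$ with $\ell_U=\lceil L\varphi(U)\rceil$, and let $h=1$. One address serves the groups in a nonempty $T$ at rate $\lceil L\varphi(T)\rceil$.

The users of these groups form a table problem with the teams restricted to them. The guessing argument does not depend on what else the master knows, so~\eqref{eq:bool} applies, with $D=O(L)$. If $C$ misses a group in $T$, the uncovered users contribute at least $L\varphi([\kappa])\ge L\varphi(T)$. Otherwise, $\sum_{U\in C}\ell_U\ge L\varphi(T)$ by subadditivity and monotonicity. The rate is therefore at least $L\varphi(T)-2^\kappa\log(2D)-2$. Divide by $L$ and let $L\to\infty$.

\emph{b) Fractionally subadditive functions.}
We write $\varphi$ as a maximum of additive functions, as in~\cite{Fei}. For each $U$, linear programming duality gives weights $b^U_j\ge0$ supported on $U$, with total $\varphi(U)$, whose sum over any $T\subseteq U$ is at most $\varphi(T)$. By monotonicity, $\varphi(T)=\max_U\sum_{j\in T}b^U_j$ for every $T$.

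For each $U$ and $j$, place $\lceil Lb^U_j\rceil$ users of class $U$ in $G_j$. Each user demands its own independent uniform bit and knows the bits of all the other classes. To serve the groups in $T$, list the demanded bits of each class, pad the lists with zeros, and send their sum. The rate is $\max_U\sum_{j\in T}\lceil Lb^U_j\rceil$. It is optimal, because the users of one class share the same side information, which is independent of their demands. Again divide by $L$ and let $L\to\infty$.
\end{proof}

\textbf{Discussion.}
Splitting extends to non-linear demands with $\gamma(K,r)$ in place of $K/r$, and the difference cannot be removed by any code. The two constants agree exactly when $r$ divides $K$. For $r=K-1\ge2$, we have $\gamma(K,r)=1+\frac{r}{2r-1}>\frac32$. So there are problems with arbitrarily many users in which removing any single user saves more than a third of the rate. In a linear problem, there is always a user whose removal saves at most a fraction $1/K$.

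Our examples use large side information and, apart from Proposition~\ref{pr:iid}, dependent datasets. We have not determined the sharp constants for a fixed field and number of datasets, or for independent datasets with more than three users.

\end{document}
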